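# The Dilational Metrics on Quantum Channels and their Relation to the Geometric Phase

Claude

*Autonomous unpublished manuscript*

### Abstract

Houghton-Larsen calls a monotone metric on channels *dilational* if any dilation of one channel can be matched by a dilation of another at no extra distance. He constructs such a metric for quantum channels, the *purified diamond-distance* $P_\diamond$. We ask what the others are, among real-valued metrics on finite-dimensional channels.

We show that a continuous dilational metric is determined within a factor $6$, in all dimensions at once, by two functions of one variable: its values on pure qubit states and its values on qubit phase gates. We also determine, within a factor $2$, which pairs of functions occur. In particular, continuum many pairwise inequivalent dilational metrics restrict to the purified distance on states.

Geodesic dilational metrics are more constrained. Each is either bi-Lipschitz equivalent to $P_\diamond$ or *exactly* a multiple of one Carnot–Carathéodory metric $D$. This metric is the greatest monotone extension of the Bures angle from states to channels. It satisfies $D\le\sqrt{B(\pi-B)}$, where $B=\arcsin P_\diamond$, with equality for unitary channels. We also strengthen the continuity theorem for Stinespring dilations, and extend it to all continuous monotone metrics.

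### §1. Introduction and Outline.

Chapter 3 of Ref. [HL21] asks two things of a distance between channels. It should be *monotone* under serial and parallel composition, and it should be *dilational*. The diamond-distance $d_\diamond$ has only the first property, and $P_\diamond$ is introduced as a replacement with both. Consequences such as the information–disturbance trade-off are then derived from these two axioms alone. This raises a question which Ref. [HL21] does not pose:

> *Do the two axioms single out the purified diamond-distance? If not, what else satisfies them?*

On states they do, up to reparametrisation: every dilational metric is a function of the fidelity. On channels they do not. The phase of a state vector is unobservable, but a channel can attach different phases to different inputs, and the axioms leave some freedom in what such relative phases cost. We show that, up to constant factors, there is no other freedom.

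**Two Profiles.** In Section 1 we associate two functions to a monotone metric. The *state profile* $f(t)$ is the distance between pure states at angle $t$. The *phase profile* $g(t)$ is the distance from the identity to the qubit gate $e^{itZ}$. They always satisfy
$$f(t)\le g(t)\le 2f(\sqrt t).$$

**The Classification.** In Section 2 we reduce a continuous dilational metric to its values on isometric channels. Section 3 proves two estimates for chains of isometries. They combine in Section 4 to give
$$d(T,T')\asymp\inf_{V,W}\big[f(\theta(V^*W))+g(\varphi(V^*W))\big],$$
with universal constants. Here $V$ and $W$ range over Stinespring isometries of $T$ and $T'$. The quantities $\theta$ and $\varphi$ record how near the numerical range of $V^*W$ comes to the origin and what angle it subtends there.

**The Horizontal Distance.** A path of isometries is *horizontal* if $V^*\dot V=0$. Such a path acquires phases only geometrically, so that a phase $t$ requires a length of order $\sqrt t$. In Section 5 we show that the lengths of horizontal paths define the greatest monotone metric $D$ extending the Bures angle, and we compute it on unitaries.

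**A Dichotomy.** In Section 6 we add the requirement that any two channels have a midpoint. Either $g(t)/t$ is then bounded and the metric is equivalent to $P_\diamond$, or the metric is a multiple of $D$ on every pair of channels.

**Continuity.** Ref. [HL21, Sec. 3.6] asks whether the bound $P_\diamond\le\sqrt{2d_\diamond}$ has a counterpart for general monotone metrics on purifiable theories. Section 7 provides one for all continuous monotone metrics on quantum theory.

### §2. Comparison to Existing Literature.

**Distances between States.** Petz classified the monotone Riemannian metrics on states [Pet96]. The purified distance [TCR10] is the greatest monotone extension of the trace distance from pure states [GT20]. Regula recently showed that the trace distance is the only monotone metric extending the variational distance [Reg26]. That proof, like ours, applies the triangle inequality to chains of short steps.

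**Distances between Channels.** The angle $B$ and its relatives are studied in Refs. [GLN05, BDR05, KSW08, YF17]. Gour [Gou21] treats extremal extensions of divergences to channels, without requiring them to be metrics. Matsumoto [Mat10] finds the least and greatest monotone norms on tangent vectors to channels, the greatest being infinite along unitary families. These works give examples and extremal bounds. We know of no earlier classification of dilational metrics, and of no earlier appearance of $D$ as a distance between channels.

**Metrology and Holonomy.** The condition $V^*\dot V=0$ is familiar from channel estimation, where it rules out Heisenberg scaling [FI08, ZJ21]. Its relation to program states appears in Ref. [KD13]. Lemma 3.2 rests on the isoholonomic inequality for closed curves [Mon90, HS23], which we rederive by Hurwitz's Fourier method. Lemma 3.1 adapts Uhlmann's parallel transport [Uhl86].

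**Other Borrowed Ideas.** The distance and the angle of a numerical range also occur in channel discrimination [BLK26]. Unitary dilations were related to channel fidelity in Ref. [FC14]. The last step in Proposition 2.1 is a transformation of the kind used in Ref. [DFY09], and the common mixture in Theorem 7.1 is a device from continuity bounds [AF04]. That theorem strengthens the continuity theorem of Ref. [KSW08] by controlling all of $1-V^*W$ rather than only its real part. The refinement in Ref. [Sin26] goes in another direction, keeping the environment fixed.

### §3. Contributions.

For real-valued metrics on finite-dimensional channels, the contributions are the following:

1. Proving that a continuous monotone metric is dilational only if it has the Uhlmann property (Theorem 2.2). The converse is in Ref. [HL21].
2. Classifying the continuous dilational metrics up to constant factors (Theorem 4.2).
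3. Identifying the greatest monotone metric that extends the Bures angle, and comparing it sharply to the least (Theorems 5.4 and 5.5).
4. Proving that, up to scale, this is the only geodesic dilational metric not equivalent to $P_\diamond$ (Theorem 6.1).
5. Extending the continuity of Stinespring dilations to all continuous monotone metrics (Theorem 7.1 and Corollary 7.2).

## Preliminaries

All Hilbert spaces are complex and finite-dimensional, and inner products are linear in the second argument. A *channel* $T:\mathcal X\to\mathcal Y$ is a CPTP map, and states are channels from $\mathbb C$. We write $[V]$ for conjugation by an isometry $V$, and $Z=\mathrm{diag}(1,-1)$. The distance $d_\diamond$ is half the diamond norm of the difference. The *Bures angle* between states is $\angle(\rho,\sigma)=\arccos\|\sqrt\rho\sqrt\sigma\|_1$.

A *dilation* of $T$ is a channel $\mathcal X\to\mathcal Y\otimes\mathcal E$ with marginal $T$. A *Stinespring pair* for $(T,T')$ consists of isometries $V,W:\mathcal X\to\mathcal Y\otimes\mathcal E$ such that $[V]$ dilates $T$ and $[W]$ dilates $T'$. Its *overlap* is the contraction $V^*W$.

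**Metrics.** A *metric* $d$ consists of a real-valued metric on the channels $\mathcal X\to\mathcal Y$, for each $\mathcal X$ and $\mathcal Y$. We call it

- *monotone*, if $d(S\circ T\circ R,\,S\circ T'\circ R)\le d(T,T')=d(T\otimes\mathrm{id},\,T'\otimes\mathrm{id})$ for all channels for which this makes sense;
- *dilational*, if it is monotone and $d(T,T')=\inf_{L'}d(L,L')$ for every dilation $L$ of $T$, where $L'$ ranges over dilations of $T'$ with the same environment;
- *geodesic*, if any $T,T'$ have a midpoint, that is, a channel at distance $d(T,T')/2$ from both.

The first two definitions are equivalent to those of Ref. [HL21, Secs. 3.2–3.3]. Two metrics are *equivalent* if each is bounded by a constant multiple of the other, with one constant for all systems.

For monotone $d$, let $\breve d(T,T')=\inf d([V],[W])$, the infimum being over Stinespring pairs. Then $d\le\breve d$, and $d$ has the *Uhlmann property* if $d=\breve d$. By definition, $P_\diamond=\breve d_\diamond$.

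**Numerical Ranges.** The numerical range $N(A)=\{\langle\psi,A\psi\rangle:\|\psi\|=1\}$ is compact and convex. For a contraction $A$, put
$$\theta(A)=\arccos\min_{z\in N(A)}|z|.$$
If $0\notin N(A)$, let $\varphi(A)$ be half the opening angle of the smallest sector with vertex $0$ that contains $N(A)$. Otherwise let $\varphi(A)=\pi/2$. In the first case, multiplying $A$ by a phase achieves $\operatorname{Re}A\ge\cos\theta(A)$. Hence $\varphi(A)\le\theta(A)$ always.

**Known Results.** Besides Uhlmann's theorem and Jordan's lemma on two projections, we use the following.

**(K1)** *Stinespring's theorem.* If $[V]$ dilates $T$, then every dilation of $T$ is $(\mathrm{id}\otimes G)\circ[V]$ for a channel $G$. Two Stinespring isometries of $T$ agree after their environments are suitably embedded in a common one. In particular, the dilations of $[V]$ are the channels $[V]\otimes\sigma$.

It follows that the Uhlmann property implies dilationality, since $(\mathrm{id}\otimes G)\circ[V]$ is matched by $(\mathrm{id}\otimes G)\circ[W]$.

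**(K2)** *The minimax formula* [BDR05, KSW08, YF17]. We have
$$B(T,T'):=\max_\rho\angle\big((T\otimes\mathrm{id})(\rho),(T'\otimes\mathrm{id})(\rho)\big)=\min_{V,W}\theta(V^*W),$$
the minimum being over Stinespring pairs. Thus $B$ is a dilational metric, and $P_\diamond=\sin B$ [HL21, Sec. 3.5].

**(K3)** *Constrained unitary dilations* [CL01]. If $A$ is a contraction with $\operatorname{Re}A\ge c$, then $A=J^*UJ$, where $J$ is an isometry and $U$ is a unitary on a space of twice the dimension with $\operatorname{Re}U\ge c$.

**(K4)** *The dual form of the diamond norm* [Wat09]. If $\varepsilon=d_\diamond(T,T')$, there is a channel $S'$ such that $\varepsilon S'-(T-T')$ is completely positive.

## 1. Overlaps and Profiles

Throughout this section, $d$ is a monotone metric. Every contraction $A$ is the overlap of two isometries, for example of $\binom{1}{0}$ and $\binom{A}{\sqrt{1-A^*A}}$.

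**Lemma 1.1** (The Calculus of Overlaps.) *The number $d([V],[W])$ depends only on $A=V^*W$. Denoting it by $d\langle A\rangle$, we have:*

1. *$d\langle A^*\rangle=d\langle A\rangle\le d\langle\lambda A\rangle$ for $|\lambda|\le1$, with equality if $|\lambda|=1$.*
2. *$d\langle J^*(A\otimes1)J\rangle\le d\langle A\rangle$ for isometries $J$. In particular, $d\langle\mathrm{diag}(z_1,\dots,z_r)\rangle\le d\langle A\rangle$ for $z_1,\dots,z_r\in N(A)$.*
3. *$d\langle AA'\rangle\le d\langle A\rangle+d\langle A'\rangle$.*

*Proof.* If $V^*W=V'^*W'$, then $Vx+Wy\mapsto V'x+W'y$ defines a partial isometry $K$. For any state $\omega$, the channel $\rho\mapsto K\rho K^*+\operatorname{tr}[(1-K^*K)\rho]\,\omega$ turns $([V],[W])$ into $([V'],[W'])$. The same works in the other direction, so the two distances agree.

For 1., use symmetry, and trace out the second factor from $V\otimes\xi$ and $W\otimes\eta$, where $\xi,\eta$ are unit vectors with $\langle\xi,\eta\rangle=\lambda$. For 2., consider $(V\otimes1)J$ and $(W\otimes1)J$. The special case is $Je_i=\psi_i\otimes e_i$ with $\langle\psi_i,A\psi_i\rangle=z_i$. For 3., apply the triangle inequality to
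$$V_0=\begin{pmatrix}A^*\\ \sqrt{1-AA^*}\\0\end{pmatrix},\qquad V_1=\begin{pmatrix}1\\0\\0\end{pmatrix},\qquad V_2=\begin{pmatrix}A'\\0\\ \sqrt{1-A'^*A'}\end{pmatrix}.\qquad\square$$

**Definition 1.2** (Profiles.) The *state profile* and *phase profile* of $d$ are
$$f(t)=d\langle\cos t\rangle,\qquad g(t)=d\langle e^{itZ}\rangle\qquad(0\le t\le\pi/2),$$
extended as constants beyond $\pi/2$. We call $d$ *continuous* if $f(t)\to0$ as $t\to0$.

By Corollary 7.2, a continuous monotone metric induces the usual topology. Note also that any two channels have a Stinespring pair with overlap $0$, obtained from orthogonal environments. Hence
$$d\le\breve d\le f(\pi/2).\tag{1}$$

All of our upper bounds begin with the following lemma.

**Lemma 1.3** (Two Steps Suffice.) *Let $A$ be a contraction and $t\in[0,\pi/2]$.*

1. *If $\cos t\le A\le1$, then $d\langle A\rangle\le2f(t/2)$.*
2. *In general, $d\langle A\rangle\le2f\big(\arctan\sqrt{\|1-A\|}\big)$.*
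3. *If $A$ is unitary and $\operatorname{Re}A\ge\cos t$, then $d\langle A\rangle\le2g(t/2)$.*

*Proof.* Let $c=\cos\alpha$ and $s=\sin\alpha$ with $\alpha\in[0,\pi/2]$, and suppose that $\|A-c^2\|\le s^2$. Then $A=c^2+s^2R^*S$ for some isometries $R,S$. The isometries $\binom{c}{sR}$ and $\binom{c}{sS}$ have overlap $A$, and each has overlap $c$ with $\binom10$. So $d\langle A\rangle\le2f(\alpha)$. Item 1. is the case $\alpha=t/2$. For item 2., apply the same bound to $c^2A$ with $\tan^2\alpha=\|1-A\|$, and use $d\langle A\rangle\le d\langle c^2A\rangle$.

For 3., consider two matrices $\cos(t/2)+i\sin(t/2)\,n\cdot\vec\sigma$ in $SU(2)$, with unit axes $n$ and $n'$. Half the trace of their product is $\cos^2(t/2)-\sin^2(t/2)\,n\cdot n'$, which takes every value in $[\cos t,1]$. The product can therefore have eigenvalues $e^{\pm ix}$ for any $|x|\le t$. Taking a direct sum over the eigenvalues of $A$, we write $A\oplus A^*=U_1U_2$ with each $U_i$ unitarily equivalent to $e^{itZ/2}\otimes1$. Now apply Lemma 1.1. $\square$

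By a *modulus* we mean a non-decreasing, subadditive function $[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$ and is constant beyond $\pi/2$. A modulus which is continuous at $0$ is continuous everywhere.

**Proposition 1.4** (Constraints on the Profiles.) *The profiles are moduli, and*
$$f(t)\le g(t)\le2f(\sqrt t)\qquad\text{for all }t\ge0.\tag{2}$$

*Proof.* The function $f$ is non-decreasing by Lemma 1.1. So is $g$, because $(\cos t/\cos s)e^{\pm is}\in N(e^{itZ})$ for $s<t\le\pi/2$. It then suffices to check subadditivity when the arguments sum to at most $\pi/2$. For $f$ it is the triangle inequality for three unit vectors in a real plane, and for $g$ it is Lemma 1.1(3).

It likewise suffices to prove (2) for $t\le\pi/2$. The first inequality holds since $\cos t\in N(e^{itZ})$. For the second, $g(t)\le d\langle\cos t\,e^{itZ}\rangle$ and $\|1-\cos t\,e^{itZ}\|=\sin t\le t$, so Lemma 1.3(2) applies. $\square$

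## 2. Dilationality and the Uhlmann Property

Dilationality allows us to purify one of two channels, but the matching dilation of the other may be mixed. If we purify that one in turn, the first may become mixed again. We must show that this alternation can be brought to an end.

**Proposition 2.1** (Dilational Metrics on States.) *If $d$ is dilational, then $d(\rho,\sigma)=f(\angle(\rho,\sigma))$ for all states. Consequently, $d\ge f\circ B$ on all channels.*

*Proof.* The inequality '$\le$' follows from Uhlmann's theorem. For the converse, let $\rho\ne\sigma$, let $\ell>d(\rho,\sigma)$, and let $\psi$ purify $\rho$. Choose a dilation $\sigma'$ of $\sigma$ with $d([\psi],\sigma')<\ell$, and a purification $\chi$ of $\sigma'$ with new environment $\mathcal E$. A second use of dilationality gives a state $\tau$ on $\mathcal E$ with $d([\psi]\otimes\tau,[\chi])<\ell$.

Write $\chi=\cos t\;\psi\otimes u+\sin t\;\chi_\perp$, where $t\in[0,\pi/2]$ and $u,\chi_\perp$ are unit vectors with $\chi_\perp\perp\psi\otimes\mathcal E$. Since $\psi\otimes u$ and $\chi$ purify $\rho$ and $\sigma$, we have $t\ge\angle(\rho,\sigma)$. The assignment
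$$\psi\otimes v\mapsto|0\rangle\otimes v,\qquad\chi_\perp\mapsto|1\rangle\otimes u$$
is a partial isometry. Extend it to a channel and trace out $\mathcal E$. This maps $[\psi]\otimes\tau$ and $[\chi]$ to pure qubit states at angle $t$, whence $f(t)<\ell$. The last statement follows from monotonicity and the definition of $B$. $\square$

If a dilational metric is not continuous, then all of its non-zero values lie between $f(0+)>0$ and $f(\pi/2)$. It is therefore equivalent to the discrete metric, and we may set this case aside.

**Theorem 2.2** (Dilational means Uhlmann.) *A continuous dilational metric has the Uhlmann property.*

*Proof.* Let $\ell>d(T,T')$. We show that $\breve d(T,T')\le\ell$. Choose a Stinespring isometry $V_0$ of $T$ and a dilation $L_0$ of $T'$ with $d([V_0],L_0)<\ell$. Recursively, let $V_{j+1}$ be a Stinespring isometry of $L_j$, and choose a dilation $L_{j+1}=[V_j]\otimes\sigma_j$ of $[V_j]$ with $d([V_{j+1}],L_{j+1})<\ell$. The channels $[V_j]$ dilate $T$ and $T'$ alternately.

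Fix a unit input vector $\psi$ and put
$$p_j=\langle V_j\psi,\,L_j(|\psi\rangle\langle\psi|)\,V_j\psi\rangle,\qquad\chi_j=(\langle V_j\psi|\otimes1)V_{j+1}\psi.$$
Then $p_j=\|\chi_j\|^2$ and $p_{j+1}=\langle\chi_j,\sigma_j\chi_j\rangle$, so $(p_j)$ is non-increasing.

Suppose that $p_j\to0$. Proposition 2.1 gives $\ell>f(\arccos\sqrt{p_j})$ for all $j$. Hence $\ell\ge f(\pi/2)$, and (1) finishes the argument.

Otherwise, $p_{j+1}/p_j\to1$. With $u_j=\chi_j/\|\chi_j\|$, this says that $\angle(\sigma_j,[u_j])\to0$. The isometries $V_j\otimes u_j$ and $V_{j+1}$ form, in some order, a Stinespring pair for $(T,T')$. Their distance is at most $\ell+f(\angle(\sigma_j,[u_j]))$, which tends to $\ell$. $\square$

## 3. Chains of Isometries

A *chain* is a sequence of isometries $V_0,\dots,V_n$ with common domain and codomain. Given a chain, we write
$$A_k=V_{k-1}^*V_k,\qquad\theta_k=\theta(A_k),\qquad\varphi_k=\varphi(A_k),\qquad\Theta=\sum_k\theta_k,\qquad\Phi=\sum_k\varphi_k.$$
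It is a chain *for $(T,T')$* if $(V_0,V_n)$ is a Stinespring pair for $(T,T')$. In that case $B(T,T')\le\Theta$. By (K1), a chain for $(T,T')$ and a chain for $(T',T'')$ can be *glued* to a chain for $(T,T'')$ without changing any $A_k$.

If all $\varphi_k<\pi/2$, we can multiply the $V_k$ successively by phases so that $|\arg z|\le\varphi_k$ for all $z\in N(A_k)$. We then call the chain *centred*.

**Lemma 3.1** (Parallel Transport.) *For every monotone metric and every chain,*
$$d\langle V_0^*V_n\rangle\le\sum_k2f(\theta_k/2)+2g(\Phi/2).$$

The point is that $g$ is applied only once, to the accumulated phase.

*Proof.* If $\Phi\ge\pi/2$, then $2g(\Phi/2)\ge f(\pi/2)$ and (1) applies. So let $\Phi<\pi/2$ and let the chain be centred. Take polar decompositions $A_k=P_kR_k$, with $P_k$ positive and $R_k$ unitary.

For unit vectors $\psi$ we have $\|P_k\psi\|=\|A_k^*\psi\|\ge|\langle\psi,A_k\psi\rangle|\ge\cos\theta_k$. Thus $\cos\theta_k\le P_k\le1$. If $R_k\psi=e^{ix}\psi$ with $|x|\le\pi$, then $\langle\psi,A_k\psi\rangle=e^{ix}\langle\psi,P_k\psi\rangle$, so $|x|\le\varphi_k$. Thus $\operatorname{Re}R_k\ge\cos\varphi_k$.

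Put $U_0=1$ and $U_k=R_k^*U_{k-1}$. The chain $(V_kU_k)_k$ has the positive overlaps $U_{k-1}^*P_kU_{k-1}$, so Lemma 1.3(1) gives
$$d([V_0],[V_nU_n])\le\sum_k2f(\theta_k/2).$$
Each $R_k^*$ moves every unit vector by a spherical distance at most $\varphi_k$. Therefore $\operatorname{Re}U_n\ge\cos\Phi$, and Lemma 1.3(3) gives $d([V_n],[V_nU_n])\le2g(\Phi/2)$. $\square$

The next lemma limits how much phase a chain can acquire geometrically.

**Lemma 3.2** (Holonomy.) *Suppose that $\Theta<\pi/2$, and let $h\in[0,\pi/2)$ solve $h(\pi-h)=\Theta^2$. Then $\varphi(V_0^*V_n)\le\Phi+h$. In particular, every chain satisfies*
$$\varphi(V_0^*V_n)\le\Phi+\Theta^2.\tag{3}$$

*Proof.* Centre the chain and fix a unit vector $\psi$. Put $x_k=\arg\langle\psi,A_k\psi\rangle$ and $\xi_k=e^{-i(x_1+\dots+x_k)}V_k\psi$. Then $\langle\xi_{k-1},\xi_k\rangle$ is real and at least $\cos\theta_k$. Joining the $\xi_k$ by arcs of great circles gives a path $\xi$ of length at most $\Theta$ with $\langle\xi,\dot\xi\rangle=0$. In particular, $z=\langle\xi_0,\xi_n\rangle$ has positive real part. Let $x=\arg z\in(-\pi/2,\pi/2)$. Since
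$$\langle\psi,V_0^*V_n\psi\rangle=e^{i(x_1+\dots+x_n)}z,$$
it suffices to prove that $|x|\le h$.

We have $\langle\xi_n,e^{2ix}\xi_0\rangle=z$, so some unitary takes $(\xi_0,\xi_n)$ to $(\xi_n,e^{2ix}\xi_0)$. Follow $\xi$ by its image under this unitary. We obtain a piecewise smooth path $\eta$ on $[0,1]$, of speed at most $2\Theta$, with $\langle\eta,\dot\eta\rangle=0$ and $\eta(1)=e^{i\gamma}\eta(0)$. Here $\gamma\in[0,2\pi)$ is congruent to $2x$.

Expand $\eta(u)=\sum_{m\in\mathbb Z}c_me^{i\omega_mu}$, where $\omega_m=\gamma+2\pi m$. Parseval's identity gives
$$\sum_m\|c_m\|^2=1,\qquad\sum_m\omega_m\|c_m\|^2=0,\qquad\sum_m\omega_m^2\|c_m\|^2\le4\Theta^2.$$
Now average the inequality $(\omega_m-\gamma)(\omega_m-\gamma+2\pi)\ge0$ with the weights $\|c_m\|^2$. The result is $4\Theta^2\ge\gamma(2\pi-\gamma)=4|x|(\pi-|x|)$, so $|x|\le h$.

Finally, $h\le\Theta^2$, and (3) is trivial when $\Theta\ge\pi/2$. $\square$

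Chains also serve to construct metrics. A *cost* is a function $m$ from contractions to $[0,\infty]$ such that $m(1)=0$, $m(A^*)=m(A)$, and $m(J^*(A\otimes1)J)\le m(A)$ for isometries $J$. Define
$$d_m(T,T')=\inf\Big\{\sum_km(A_k)\ :\ V_0,\dots,V_n\text{ is a chain for }(T,T')\Big\}.$$

**Lemma 3.3** (Metrics from Costs.) *If $d_m$ is finite and separates channels, then it is a dilational metric.*

*Proof.* Symmetry is clear, and gluing gives the triangle inequality. Tensoring a chain with an identity replaces $A_k$ by $A_k\otimes1$. Following it by a Stinespring isometry of another channel leaves $A_k$ unchanged, and preceding it by one replaces $A_k$ by $J^*(A_k\otimes1)J$. None of these operations increases the cost. Since tensoring with an identity can be undone by serial compositions, $d_m$ is monotone.

A chain for $(T,T')$ is also a chain for $([V_0],[V_n])$. Hence $d_m$ has the Uhlmann property. $\square$

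## 4. The Classification

**Proposition 4.1** (Monotone Metrics on Isometric Channels.) *For every monotone metric and every contraction $A$, writing $\theta=\theta(A)$ and $\varphi=\varphi(A)$,*
$$\max\{f(\theta),\ \tfrac12g(2\varphi)\}\ \le\ d\langle A\rangle\ \le\ 2f(\theta/2)+2g(\varphi/2).$$

*Proof.* The upper bound is Lemma 3.1 with $n=1$. Lemma 1.1, applied to the point of $N(A)$ nearest to $0$, gives $f(\theta)\le d\langle A\rangle$. If $0\in N(A)$, the remaining bound follows from this and (1).

Otherwise, by convexity, there are $z_1,z_2\in N(A)$ with $\arg(z_1\bar z_2)=w:=\min\{2\varphi,\pi/2\}$. Then
$$\mathrm{diag}(z_1,z_2)\,\mathrm{diag}(z_2,z_1)^*=|z_1z_2|\,e^{iwZ},$$
and Lemma 1.1 yields $g(2\varphi)=g(w)\le2d\langle A\rangle$. $\square$

Call a pair $(f,g)$ of continuous moduli *admissible* if it satisfies (2). For such a pair, put
$$\Delta_{f,g}(T,T')=\inf_{V,W}\big[f(\theta(V^*W))+g(\varphi(V^*W))\big],$$
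the infimum being over Stinespring pairs for $(T,T')$.

**Theorem 4.2** (Classification of Dilational Metrics.)

1. *The profiles $(f,g)$ of a continuous dilational metric $d$ form an admissible pair, and*
$$\tfrac13\Delta_{f,g}\le d\le2\Delta_{f,g}.$$
2. *For every admissible pair $(f,g)$, there is a dilational metric whose state profile is $f$ and whose phase profile lies between $g/2$ and $2g$.*

*Thus equivalence classes of continuous dilational metrics correspond bijectively to admissible pairs, where two pairs are identified if their components agree within constant factors.*

*Proof.* Item 1. follows from Proposition 1.4, Theorem 2.2 and Proposition 4.1.

For item 2., take $m=f\circ\theta+g\circ\varphi$. This is a finite cost, because $N(J^*(A\otimes1)J)\subseteq N(A)$. By subadditivity, every chain costs at least $f(\Theta)+g(\Phi)$. Hence $d_m\ge f\circ B$, and $d_m$ is a dilational metric by Lemma 3.3.

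For $t<\pi/2$ we have $f(t)\le d_m\langle\cos t\rangle\le m(\cos t)=f(t)$. The state profile of $d_m$ is therefore a continuous modulus, and so it equals $f$ at $\pi/2$ as well.

For $t\le\pi/2$ we have $d_m\langle e^{itZ}\rangle\le f(t)+g(t)\le2g(t)$. Conversely, by (K1), any chain for $(\mathrm{id},[e^{itZ}])$ has $V_0^*V_n=\lambda e^{itZ}$ for a scalar $\lambda$. So $t\le\Phi+\Theta^2$ by (3), and
$$g(t)\le g(\Phi)+g(\Theta^2)\le g(\Phi)+2f(\Theta).$$
This is at most twice the cost of the chain. $\square$

**Example 4.3** (A Continuum of Purified Distances.) For $p\in[\frac12,1]$, the functions $f(t)=\sin t$ and $g(t)=(\sin t)^p$ on $[0,\pi/2]$ form an admissible pair. Indeed, both are concave, and $(\sin t)^p\le\sqrt t\le2\sin\sqrt t$ on this interval. By Proposition 2.1, the resulting metrics all agree exactly with the purified distance on states. No two of them are equivalent, and only the one with $p=1$ is equivalent to $P_\diamond$.

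## 5. The Horizontal Distance

Two metrics in this family can be described without losing constants. We begin with $B$.

**Proposition 5.1** (Unitaries are the Worst Case.) *Let $t=B(T,T')$. There is a unitary $U$ with $\operatorname{Re}U\ge\cos t$ such that every monotone metric satisfies*
$$d(T,T')\le d\langle U\rangle\le2g(t/2).$$
*Moreover, $B$ is geodesic.*

*Proof.* Some Stinespring pair has an overlap $A$ with $\operatorname{Re}A\ge\cos t$. For $t<\pi/2$ this follows from (K2), and for $t=\pi/2$ we take $A=0$. Write $A=J^*UJ$ as in (K3), and apply Lemmas 1.1 and 1.3(3).

By the proof of Lemma 1.1, there is a channel $G$ with $T=G\circ[J]$ and $T'=G\circ[UJ]$. The principal square root of $U$ satisfies $\operatorname{Re}U^{1/2}\ge\cos(t/2)$, so $G\circ[U^{1/2}J]$ is a midpoint for $B$. $\square$

**Corollary 5.2** (Characterisation of $B$.) *A dilational metric which agrees with $B$ on pure qubit states and on qubit phase gates equals $B$.*

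*Proof.* Both profiles equal $t$ on $[0,\pi/2]$, so Propositions 2.1 and 5.1 give $B\le d\le B$. $\square$

**Definition 5.3** (The Horizontal Distance.) A piecewise $C^1$ path of isometries $V(u):\mathcal X\to\mathcal Y\otimes\mathcal E$ is *horizontal* if $V^*\dot V=0$. Its *length* is $\int\|\dot V\|\,du$, in the operator norm. The *horizontal distance* $D(T,T')$ is the infimum of the lengths of horizontal paths whose endpoints form a Stinespring pair for $(T,T')$.

**Theorem 5.4** (Properties of the Horizontal Distance.) *$D$ is a geodesic dilational metric which restricts to the Bures angle on states. Every monotone metric $d$ which restricts to the Bures angle on states satisfies $B\le d\le D$. Moreover, for every chain for $(T,T')$,*
$$D(T,T')\le\Theta+\sqrt{8\Phi}.\tag{4}$$

*Proof.* Let $m(A)=t$ if $A$ is the scalar $\cos t$ with $t\in[0,\pi/2]$, and let $m(A)=\infty$ otherwise. This is a cost, and $B\le d_m\le\pi/2$. So $d_m$ is a dilational metric, and its state profile is $\min\{t,\pi/2\}$.

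A monotone metric $d$ which restricts to the Bures angle is at least $B$ by the definition of $B$. It is at most $d_m$ by the triangle inequality. Furthermore, Lemma 3.1 and (2) give (4) with $d_m$ in place of $D$. We now show that $d_m=D$.

If $V^*W=\cos t$ with $t>0$, then $W=\cos t\,V+\sin t\,V_\perp$ for an isometry $V_\perp$ with $V^*V_\perp=0$. The path $\cos u\,V+\sin u\,V_\perp$, $0\le u\le t$, is horizontal of length $t$. Hence $D\le d_m$.

Conversely, a horizontal path of length $\ell$ on $[a,b]$ satisfies
$$\|1-V(a)^*V(b)\|=\Big\|\int_a^b(V(a)-V(u))^*\dot V(u)\,du\Big\|\le\ell^2/2.\tag{5}$$
Cut the path into $n$ pieces of equal length and apply (5) to each. For large $n$, the resulting chain has
$$\Theta\le n\arccos\Big(1-\frac{\ell^2}{2n^2}\Big)\to\ell,\qquad\Phi\le n\arcsin\frac{\ell^2}{2n^2}\to0.$$
By (4) for $d_m$, it follows that $d_m\le D$.

Finally, bisecting horizontal paths gives approximate midpoints. Proposition 5.1 and (2) give $D\le\sqrt{8B}$, so $D$ is a continuous function on each compact set of pairs of channels. Exact midpoints therefore exist. $\square$

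**Theorem 5.5** ($D$ versus $B$.) *For all channels,*
$$D(T,T')\le\sqrt{B(T,T')\,\big(\pi-B(T,T')\big)},$$
*with equality whenever $T$ and $T'$ are unitary.*

*Proof.* Let $t=B(T,T')$. The cases $t=0$ and $t=\pi/2$ are clear, so let $0<t<\pi/2$. By Proposition 5.1, it suffices for the inequality to bound $D\langle U\rangle$ when $U$ is unitary with $\operatorname{Re}U\ge\cos t$.

Put $q=1-2t/\pi$ and $r=\sqrt{1-q^2}$. For $0\le u\le\pi/2$, consider the unit vector
$$\xi(u)=e^{-iqu}\big(\cos u+iq\sin u,\ r\sin u\big)\in\mathbb C^2.$$
Its derivative is $\dot\xi(u)=re^{-iqu}(-r\sin u,\ \cos u-iq\sin u)$. Hence $\langle\xi,\dot\xi\rangle=0$ and $\|\dot\xi\|=r$.

The first coordinate never vanishes, so $\xi=(ae^{i\alpha},be^{i\beta})$ for smooth real functions with $a>0$, $\alpha(0)=0$, $b=r\sin u$ and $\beta=-qu$. At the endpoint, $a(\pi/2)=q$ and $\alpha(\pi/2)=t$. Horizontality reads $a^2\dot\alpha+b^2\dot\beta=0$.

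For $|s|\le1$, the path $\xi_s=(ae^{is\alpha},be^{is\beta})$ is therefore horizontal too. It has speed at most $r$, and $\langle\xi_s(0),\xi_s(\pi/2)\rangle=qe^{ist}$. Diagonalise $U$ as $Ue_j=e^{is_jt}e_j$ with $|s_j|\le1$, and put $V(u)e_j=e_j\otimes\xi_{s_j}(u)$. This is a horizontal path of speed at most $r$, and its endpoints have overlap $qU$. Thus
$$D\langle U\rangle\le D\langle qU\rangle\le\pi r/2=\sqrt{t(\pi-t)}.$$

Now let $T$ and $T'$ be conjugations by unitaries with overlap $U$. Since $N(U)$ is the convex hull of the eigenvalues, $\varphi(U)=\theta(U)=t$. Consider a chain for $(T,T')$ whose overlaps are non-negative scalars, so that its cost is $\Theta$. If $\Theta\ge\pi/2$, then certainly $\Theta^2\ge t(\pi-t)$. Otherwise $\Phi=0$, and $V_0^*V_n$ is a scalar multiple of $U$. Lemma 3.2 then gives $t\le h$, and again $\Theta^2\ge t(\pi-t)$. $\square$

**Remark 5.6** (Programs.) A step with overlap $\cos t$ is a pair of channels which one processor produces from two pure program states at angle $t$. So $D$ is the least total angle through which programs must be turned when the processor may be replaced between steps. A single step between distinct unitaries costs $\pi/2$, by the no-programming theorem [NC97]. Passing through noisy channels reduces this to $\sqrt{t(\pi-t)}$ for unitaries at Bures angle $t$.

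## 6. Geodesic Metrics

**Theorem 6.1** (The Geodesic Dichotomy.) *Let $d$ be a geodesic dilational metric. Then $d$ restricts to a multiple of the Bures angle on states. Rescale so that this multiple is $1$. The limit $\kappa=\lim_{t\to0}g(t)/t$ exists in $[1,\infty]$, and*
$$B\le d\le D\le d+\sqrt{8d/\kappa}.$$
*If $\kappa<\infty$, then $d\le\kappa B$, so $d$ is equivalent to $P_\diamond$. If $\kappa=\infty$, then $d=D$.*

*Proof.* We proceed in three steps.

**Claim 1:** *The state profile is linear on $[0,\pi/2]$.* Take two states at angle $t$ and a midpoint for $d$. The midpoint is at angle at least $t/2$ from one of them, so $f(t/2)\le f(t)/2$ by Proposition 2.1. Subadditivity gives equality.

Let $n$ be a power of $2$ and $s=\pi/(2n)$, so that $f(s)=f(\pi/2)/n$. For $0\le k\le n$, we have $f(ks)\le kf(s)$ and $f((n-k)s)\le(n-k)f(s)$. The two left-hand sides sum to at least $f(\pi/2)=nf(s)$, so both inequalities are equalities. The claim follows because $f$ is non-decreasing.

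In particular, $d$ is continuous. After rescaling, Theorem 5.4 gives $B\le d\le D$.

**Claim 2:** *The limit $\kappa$ exists and equals $\sup_{t>0}g(t)/t$.* For $s,t>0$ we have $g(t)\le\lceil t/s\rceil g(s)$. Hence $\liminf_{s\to0}g(s)/s\ge g(t)/t$, which proves the claim.

By (2), $\kappa\ge1$. If $\kappa$ is finite, Proposition 5.1 gives $d\le2g(B/2)\le\kappa B$.

**Claim 3:** *$D\le d+\sqrt{8d/\kappa}$.* Let $\ell>d(T,T')$ and $0<\kappa'<\kappa$. Let $n$ be a power of $2$ so large that $g(t)\ge\kappa't$ for all $t\le2\ell/n$. Taking midpoints repeatedly, we find channels $T=T_0,\dots,T_n=T'$ with $d(T_{k-1},T_k)<\ell/n$. By Theorem 2.2 and gluing, there is a chain for $(T,T')$ with $d\langle A_k\rangle\le\ell/n$ for all $k$.

Proposition 4.1 gives $\varphi_k\le\theta_k\le\ell/n$, and then also
$$2\kappa'\varphi_k\le g(2\varphi_k)\le2\ell/n.$$
Thus $\Theta\le\ell$ and $\Phi\le\ell/\kappa'$. By (4),
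$$D(T,T')\le\ell+\sqrt{8\ell/\kappa'}.$$
Now let $\ell\to d(T,T')$ and $\kappa'\to\kappa$. $\square$

Both $B$ and $D$ are geodesic, and they are inequivalent by Theorem 5.5. So there are exactly two equivalence classes of geodesic dilational metrics, and the second consists of the multiples of $D$ alone. The first is larger:

**Example 6.2** (Every Rate Occurs.) Fix $\kappa\in[1,\infty)$. Let $m(A)=\theta(A)$ if $A$ is a non-negative scalar, and $m(A)=\kappa\theta(A)$ otherwise. This is a cost, and $B\le d_m\le\min\{D,\kappa B\}$.

Each step of a chain costs at least the value of $\min\{D,\kappa B\}$ on its two marginal channels. Since $D$ and $B$ are geodesic, these steps between channels can be subdivided finely without increasing the total. Hence $d_m$ has approximate midpoints, and by compactness it is geodesic.

Its phase profile satisfies $g(t)\le\kappa t$. A chain of cost $\ell<\pi/2$ has $\Theta\le\ell$ and $\Phi\le\ell/\kappa$, so (3) gives $t\le g(t)/\kappa+(\kappa t)^2$ for small $t$. Therefore $g(t)/t\to\kappa$.

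## 7. Continuity of Stinespring Dilations

By Ref. [KSW08], some Stinespring pair satisfies $\|V-W\|^2\le2d_\diamond(T,T')$. Equivalently, $\|1-\operatorname{Re}V^*W\|\le d_\diamond(T,T')$. That bound allows the imaginary part of the overlap to be of order $\sqrt{d_\diamond}$, and a general metric is sensitive to the imaginary part. It turns out that the whole overlap obeys the same bound.

**Theorem 7.1** (Continuity of the Overlap.) *Any two channels have a Stinespring pair with*
$$\|1-V^*W\|\le d_\diamond(T,T').$$

*Proof.* Let $\varepsilon=d_\diamond(T,T')>0$ and $c=(1+\varepsilon)^{-1/2}$. With $S'$ as in (K4), the map $S=S'-(T-T')/\varepsilon$ is a channel, and so is
$$M=c^2(T+\varepsilon S)=c^2(T'+\varepsilon S').$$
Each of the two decompositions gives a Stinespring isometry of $M$ whose environment is a direct sum. By (K1), there are therefore a single Stinespring isometry $U$ of $M$ and projections $P,Q$ on its environment such that $c^{-1}PU$ and $c^{-1}QU$ are Stinespring isometries of $T$ and $T'$. (We suppress identity factors.) In particular, $H=(P+Q)/2$ satisfies $U^*HU=c^2$.

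We claim that there are contractions $\Gamma=P\Gamma Q$ and $K$ on the environment with
$$H-\Gamma=(1-H)^{1/2}K(1-H)^{1/2}.$$
By Jordan's lemma, we may work on common reducing subspaces of $P$ and $Q$ of dimension one or two. In dimension one, take $\Gamma=PQ$ and $K=|P-Q|$. In an irreducible block of dimension two, $P$ and $Q$ project in a suitable basis onto unit vectors $p=(a,b)$ and $q=(a,-b)$ with $a,b>0$. Then $H=\mathrm{diag}(a^2,b^2)$ and $1-H=\mathrm{diag}(b^2,a^2)$. Take
$$x=\frac{2a^2b^2}{a^4+b^4},\qquad y=\frac{a^4-b^4}{a^4+b^4},\qquad\Gamma=y\,|p\rangle\langle q|,\qquad K=\begin{pmatrix}x&y\\-y&x\end{pmatrix}.$$
Since $x^2+y^2=1$, both are contractions. The two sides of the claimed identity both equal $\begin{pmatrix}b^2x&aby\\-aby&a^2x\end{pmatrix}$.

Write $\Gamma=J_1^*J_2$ with isometries $J_1,J_2$, and put $V=c^{-1}J_1PU$ and $W=c^{-1}J_2QU$. Then
$$\|1-V^*W\|=c^{-2}\|U^*(H-\Gamma)U\|\le c^{-2}\|U^*(1-H)U\|=\frac{1-c^2}{c^2}=\varepsilon.\qquad\square$$

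The bound is attained by $(\mathrm{id},[e^{itZ}])$ for $0\le t\le\pi/2$, since $\min_{|\lambda|\le1}\|1-\lambda e^{itZ}\|=\sin t$.

**Corollary 7.2** ($\breve d$ versus $d$.) *Every monotone metric satisfies*
$$d\le\breve d\le2f\big(\arctan\sqrt{d_\diamond}\big).$$
*If $d$ is continuous, then along any sequence of pairs of channels, in arbitrary dimensions, either all of $d$, $\breve d$ and $d_\diamond$ tend to zero or none does. If $d$ restricts to the trace distance on states, then $\breve d\le2\sqrt d$.*

*Proof.* The first statement combines Theorem 7.1 with Lemma 1.3(2).

Let $d$ be continuous and $0<\varepsilon\le1$. By the first statement and compactness, $d$ has a positive minimum $w(\varepsilon)$ on pairs of distributions of one bit at variational distance at least $\varepsilon$. If $d_\diamond(T,T')\ge\varepsilon$, an optimal input and measurement produce such a pair, so $d(T,T')\ge w(\varepsilon)$. This proves the second statement.

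For the third, note that $d\ge d_\diamond$ and $f(t)=\sin t$ on $[0,\pi/2]$. $\square$

**Remark 7.3** (Estimating $D$.) Let $\delta$ be the infimum of $\|1-V^*W\|$ over Stinespring pairs. By (5) and Lemma 1.3(2),
$$\sqrt{2\delta}\le D\le2\sqrt\delta.$$
By (K1), the possible overlaps are $V_0^*(1\otimes\Gamma)W_0$, where $(V_0,W_0)$ is a fixed Stinespring pair and $\Gamma$ ranges over contractions. A semidefinite program thus determines $D$ within a factor $\sqrt2$.

## 8. Summary and Outlook

Monotonicity and dilationality do not single out the purified diamond-distance, even among metrics which agree with it on all states. Up to constant factors, they leave exactly one further function free, namely the cost of a qubit phase gate, and the geometric phase limits how large that cost can be (Theorem 4.2). Among geodesic dilational metrics there are only two equivalence classes. One is that of $P_\diamond$, and the other consists of the multiples of the horizontal distance (Theorem 6.1).

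The following problems remain open:

1. Theorem 4.2 holds only up to constant factors, and Theorem 6.1 determines the metric exactly only for $\kappa=1$ and $\kappa=\infty$. Is there an exact description for $1<\kappa<\infty$?
2. Can $D$ be computed efficiently to arbitrary precision for general channels?
3. Does dilationality imply the Uhlmann property in other purifiable theories, and what replaces the phase profile there?
4. For the causal channels of Ref. [HL21, Ch. 4], with monotonicity under contractions, do two profiles still determine a dilational metric up to constants independent of the number of ports?
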